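# Classification under sparsity with an unknown log-concave null distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled observations come from a large null class and a small alternative class, and the labels are to be recovered. When the null density is a known Subbotin density, false discovery rate (FDR) thresholding approaches the Bayes risk at a logarithmic rate. We determine the cost of not knowing the null density. It is only assumed to be log-concave, the alternative density is arbitrary, the sparsity is unknown, and no null sample is available. We construct a rule without tuning parameter and prove a nonasymptotic oracle inequality for it. Its excess risk is controlled by the null mass lying below a fixed multiple of the density level at which the two classes cross. A lower bound of the same order holds model by model, under a margin condition. For a Subbotin null and any alternative with monotone likelihood ratio, the excess risk is at most a constant times the type I error of the Bayes rule, plus $O(\log m/m)$. Hence the known rates of FDR thresholding are attained with no knowledge of the null, and they are then optimal. Extensions to multivariate observations are given.

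## 1. Introduction

### 1.1. Background

Bogdan et al. [7] proved that FDR thresholding asymptotically attains the Bayes misclassification risk in a sparse Gaussian mixture. Neuvial and Roquain [11] obtained finite sample oracle inequalities in location and scale models built on the $\zeta$-Subbotin density $d(x)\propto e^{-|x|^\zeta/\zeta}$. For $m$ items, their relative excess risk is $O((\log m)^{-\gamma})$, where $\gamma=1-1/\zeta$ (location) or $\gamma=1$ (scale). Sharp first-order minimax risks were later found in [1], and the regret of a local FDR rule was studied in [15]. All these procedures adapt to the amount of signal, and all of them use the null distribution, far into its tail.

In practice this distribution is often misspecified or unknown [9]. The usual remedies replace it by other strong information: a parametric form [9, 13], symmetry about a known point [2, 4, 18], or a sample of labeled nulls [5, 10]. Level set methods for anomaly detection [14, 16] need none of these, but the user must supply the level or the mass of the set, which amounts to supplying the sparsity.

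Log-concavity is the structural property behind the results of [11], so it is natural to ask whether it is enough on its own. Walther [17] used it to test for the presence of mixing. The closest work to ours is that of Arias-Castro and Jiang [3], who consistently estimate the largest log-concave component of a mixture. We know of no earlier excess risk bound for sparse classification under this assumption alone.

### 1.2. Initial setting

Let $(X_i,H_i)\in\mathbb R^p\times\{0,1\}$, $1\le i\le m$, be i.i.d. with law $P$, where $m\ge2$. Only the $X_i$'s are observed. We assume that:

1. $\pi_1=\mathbb P(H_1=1)\le 1/4$; we write $\pi_0=1-\pi_1$ and $\tau=\pi_0/\pi_1$;
2. given $H_1=0$, $X_1$ has a log-concave density $d$, taken upper semicontinuous;
3. given $H_1=1$, $X_1$ has an arbitrary density $d_1$.

None of $\pi_1,d,d_1$ is known, and all may depend on $m$. The main case is $p=1$. Put $g_0=\pi_0d$, $g_1=\pi_1d_1$ and $g=g_0+g_1$.

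A rule $\hat h$ maps the data to labels $(\hat h_i)_{i\le m}$. Its (transductive) risk, the Bayes risk and its excess risk are

$$R_m(\hat h)=\frac1m\sum_{i=1}^m\mathbb P(\hat h_i\ne H_i),\qquad R^B=\int g_0\wedge g_1,\qquad \mathcal E_m(\hat h;P)=R_m(\hat h)-R^B .$$

Labeling every item "0" has risk $\pi_1$. Under sparsity, the goal is therefore an excess risk of smaller order than $\pi_1$.

### 1.3. Aim and scope of the paper

The decomposition $g=g_0+g_1$ is not identifiable, and neither is the Bayes rule. We address two questions:

(i) How much excess risk does this ambiguity force, in a given model?

(ii) Can a single rule pay no more than this, in all models at once?

Both answers involve one functional, the null mass below a density level. The answer to (ii) is positive, up to constants and $O(\log m)$ additional misclassified items.

### 1.4. Overview of the paper

Section 2 defines the functional and the rule. Section 3 states the oracle inequality (Theorem 3.1) and the lower bound (Theorem 3.2). Section 4 specializes them to location and scale models, where the optimal relative excess risk turns out to be of order $(\log m)^{-\gamma}$. Section 5 treats $p\ge2$, Section 6 discusses limitations, and Section 7 contains the proofs.

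Throughout, $C$ denotes a numerical constant, $|A|$ is the Lebesgue measure of $A$, and $N(A)$ is the number of observations in $A$. Inequalities involving $g_1$ are meant almost everywhere. We set $\kappa=12800$; no constant has been optimized.

## 2. General setting

### 2.1. The null mass below a level

Let $b=\max g_0$ and

$$T(t)=\int g_0\,\mathbf 1\{g_0\le t\},\qquad t\ge0 .$$

The following isoperimetric inequality for $\log d(X)$ drives both the upper and the lower bound. Concentration of the same variable is studied in [6].

**Lemma 2.1.** *For any $t>0$ and $t'\ge 3t$,*

$$\min\{T(t),\ \pi_0-T(t')\}\le(2p-1)\{T(t')-T(t)\}.$$

Thus the nulls below a low level cannot be much more numerous than the nulls in a band of levels just above it.

### 2.2. Admissible levels

Let $p=1$ and $\lambda=16\log(2m+1)$.

**Definition 2.2.** A level $M>0$ is *admissible* if $g_1\le g_0\vee M$ on the set of points within distance $\lambda/(mM)$ of the interval $\{g_0>M\}$.

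In words, the Bayes rule may choose "0" wherever $g_0>M$, and the alternative does not rise above $M$ immediately outside this interval. The enlargement holds only $O(\log m)$ observations on average. Nothing is required farther out.

Any $M\ge\|g_1\|_\infty$ is admissible. Much smaller levels can be admissible when the signal is strong.

### 2.3. Level thresholding

Let $X^\circ$ be the sample median. Give item $i$ the score

$$\hat g_i=\inf\Big\{\frac{N(J)+\lambda}{m|J|}:\ J\text{ an interval of positive length between }X^\circ\text{ and }X_i\Big\},\tag{1}$$

with $\inf\emptyset=\infty$. This is the lowest density met on the way from the median to $X_i$.

**Algorithm 2.3.** Given scores $\hat g_1,\dots,\hat g_m$:

1. for $t\in\mathbb R$, compute $Y(t)=\#\{i:\hat g_i\le t\}$ and
$$\Psi(t)=Y(t)-32p\,\{Y(200t)-Y(t)\};$$
2. choose $\hat t$ maximizing $\Psi(t)$ subject to $Y(t)\le m/2$, with $Y(\hat t)$ minimal in case of ties;
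3. label item $i$ by $\mathbf 1\{\hat g_i\le\hat t\}$.

A negative $t$ labels all items "0" and has $\Psi(t)=0$. The rule obtained with the scores (1) and $p=1$ is called *level thresholding* and is denoted by $\hat h^L$. It is invariant under affine transformations of the data.

Compared with labeling everything "0", thresholding at $t$ saves $Y(t)-2V(t)$ errors, where $V(t)$ is the number of false positives. In FDR thresholding, $V(t)$ is estimated from the known null distribution. Here Lemma 2.1 lets the observed count $Y(200t)-Y(t)$ take its place.

## 3. Results in the general model

Our first main result is an oracle inequality.

**Theorem 3.1.** *Let $p=1$. For any $m\ge2$, any log-concave $d$, any $d_1$, any $\pi_1\le1/4$ and any admissible level $M$,*

$$\mathcal E_m(\hat h^L;P)\le C\Big\{T(\kappa M)+\frac{\log m}{m}\Big\}.$$

The rule does not depend on $M$, so the bound may be minimized over all admissible levels.

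Our second main result shows that the first term is unavoidable. Given $P$ and $M$, define the *twin* model $P'$ by

$$g_0'=g_0\mathbf 1\{g_0>\kappa M\},\qquad g_1'=g-g_0'.$$

Its null density is log-concave and its alternative proportion is $\pi_1+T(\kappa M)$. The observations have the same law under $P$ and $P'$.

**Theorem 3.2.** *Let $p\ge1$ and $M>0$. Assume that $T(\kappa M)\le\pi_0/2$ and that*

$$g_1\le g_0/2\quad\text{on }\{2M<g_0\le\kappa M\}.\tag{2}$$

*Let $\hat h$ be any rule, which may also use an independent sample of $\nu\ge0$ labeled nulls. Then*

$$\max\{\mathcal E_m(\hat h;P),\ \mathcal E_m(\hat h;P')\}\ge\frac{T(\kappa M)}{6p}\Big(1-\frac{T(\kappa M)}{\pi_0}\Big)^{\nu}.$$

Let us comment on these results. First, the margin condition (2) is automatic when $M\ge\|g_1\|_\infty$.

Second, the lower bound holds at each given null density, not only at a least favorable one. The device of splitting one mixture in two ways is classical in contamination models; see [13] for its use in multiple testing.

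Third, the twin is not a much harder model than $P$. If $p=1$ and $M$ is admissible for $P$, then $2\kappa M$ is admissible for $P'$. Indeed, on the relevant set, $g_1'=g_1\le g_0'$ where $g_0>\kappa M$, and $g_1'=g\le2\kappa M$ elsewhere. Provided that $\pi_1+T(\kappa M)\le1/4$, Theorem 3.1 gives

$$\mathcal E_m(\hat h^L;P')\le C\{T(2\kappa^2M)+\log m/m\}.\tag{3}$$

So whenever $T(2t)/T(t)$ is bounded and $T(\kappa M)\ge\log m/m$, the minimax excess risk over $\{P,P'\}$ is of exact order $T(\kappa M)$, and $\hat h^L$ attains it.

The alternative of the twin is in general not a mixture of translates of its null. The next result shows that imposing such a structure does not change the minimax rate. Let $\mathcal P(\varepsilon,r)$ be the set of models with $p=1$ and $\pi_1\le\varepsilon$ that have an admissible level with $T(\kappa M)\le\varepsilon/r$.

**Proposition 3.3.** *For $0<\varepsilon\le1/(4\kappa)$ and $r\ge1$,*

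$$\frac{\varepsilon}{8\kappa r}\le\inf_{\hat h}\sup_{P\in\mathcal P(\varepsilon,r)}\mathcal E_m(\hat h;P)\le C\Big\{\frac\varepsilon r+\frac{\log m}m\Big\}.$$

*The same bounds hold if the supremum is restricted to models in which $d_1$ is a mixture of translates of $d$.*

## 4. Application to location and scale models

In this section $p=1$. The assumptions on $d$ serve only to evaluate the bounds; the rule $\hat h^L$ is unchanged.

### 4.1. A finite sample oracle inequality

**Corollary 4.1.** *Let $d$ be $\zeta$-Subbotin with $\zeta\ge1$. Let $d_1$ be any density for which the Bayes rule has the form $\mathbf 1\{x\ge s\}$ or $\mathbf 1\{|x|\ge s\}$. Let $t^B$ be the null probability that this rule chooses "1". Then, for a constant $C_\zeta$ depending only on $\zeta$,*

$$\mathcal E_m(\hat h^L;P)\le C_\zeta\Big\{t^B+\frac{\log m}m\Big\}.$$

Since $\pi_0t^B\le R^B$, the risk of $\hat h^L$ is within a constant factor of $R^B+\log m/m$ at every signal strength. It is equivalent to $R^B$ as soon as $t^B+\log m/m=o(R^B)$.

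### 4.2. Asymptotic optimality with rates

Consider the models of [11]. The null is $\zeta$-Subbotin, and either

- $d_1=d(\cdot-\mu_m)$, with $\zeta>1$ and $\gamma=1-1/\zeta$; or
- $d_1=d(\cdot/\sigma_m)/\sigma_m$, with $\zeta\ge1$ and $\gamma=1$.

Their condition (BP) requires the power of the Bayes rule to stay in a compact subset of $(0,1)$.

**Corollary 4.2.** *Let $P_m$ be such a model, satisfying (BP), with $\tau=m^\beta$ and $0<\beta<1$. Let $P_m'$ be its twin at level $M=\|g_1\|_\infty$. Then*

$$\inf_{\hat h}\ \max_{Q\in\{P_m,P_m'\}}\frac{\mathcal E_m(\hat h;Q)}{R^B(Q)}\asymp(\log m)^{-\gamma},$$

*and $\hat h^L$ attains this rate. The order is unchanged if the competing rules receive $O(m^\beta(\log m)^\gamma)$ labeled nulls.*

In [11], this rate is obtained from exact $p$-values and an FDR level that depends on $\zeta$ and on the type of model. Corollary 4.2 shows that none of this information is needed.

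Section 6.1 of [11] asks whether a faster rate is possible. The null density of $P_m'$ is within total variation distance $O(m^{-\beta}(\log m)^{-\gamma})$ of $d$. Hence no faster rate can be guaranteed once the null is uncertain to this extent and the alternative is unspecified.

### 4.3. Arbitrary log-concave noise

Call $d$ *superexponential* if $-\log d(x)/|x|\to\infty$ as $|x|\to\infty$.

**Corollary 4.3.** *Fix a log-concave density $d$, and let $\pi_1\to0$ with $m\pi_1/\log m\to\infty$.*

(i) *If $d$ is superexponential, then $\mathcal E_m(\hat h^L;P)=o(\pi_1)$, uniformly over all $d_1$ bounded by a given constant.*

(ii) *Otherwise, for any translation alternative $d_1=d(\cdot-\mu_m)$, no rule has excess risk $o(\pi_1)$ both in this model and in its twin at level $\|g_1\|_\infty$. The twin has a bounded alternative density and an alternative proportion of order $\pi_1$.*

Part (i) covers every alternative $\theta+\sigma\xi$, where $\xi\sim d$ and the independent pair $(\theta,\sigma)$ has an arbitrary law on $\mathbb R\times[1,\infty)$. Indeed, such alternatives satisfy $\|d_1\|_\infty\le\|d\|_\infty$. The Laplace location model, set aside in [11], falls under part (ii).

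## 5. Multivariate observations

### 5.1. General decision boundaries

Let $\lambda=2(p+3)^2\log(2m+1)$ and replace (1) by

$$\hat g_i=\inf_{K\ni X_i}\ \sup\Big\{\frac{N(E)}{m|E|}:\ E\subset K\text{ an ellipsoid},\ N(E)\ge2\lambda\Big\},\tag{4}$$

where $K$ ranges over closed half-spaces and $\sup\emptyset=0$. This formula is modeled on the min–max formulas of isotonic estimation [12] and on Tukey's half-space depth. Let $\hat h^{E}$ be the output of Algorithm 2.3 with these scores. Define the set of points of small depth and its null mass by

$$\mathcal S=\Big\{x:\inf_{K\ni x}\int_Kg_0<28\,p!\,p^p\frac\lambda m\Big\},\qquad\Delta_m=\int_{\mathcal S}g_0 .$$

**Theorem 5.1.** *For any $p\ge1$ and any $M>0$ with $M\ge\|g_1\|_\infty$,*

$$\mathcal E_m(\hat h^{E};P)\le Cp\Big\{T(\kappa M)+\Delta_m+\frac{p^2\log m}m\Big\}.$$

By Theorem 3.2, the first term is again unavoidable.

**Corollary 5.2.** *Fix $p$ and $\zeta\ge1$, and let $d(x)\propto e^{-\|x\|^\zeta/\zeta}$ for some norm on $\mathbb R^p$. Let $d_1=\sigma_m^{-p}d(\cdot/\sigma_m)$, with $\sigma_m\asymp(\log m)^{1/\zeta}$ and $\tau=m^\beta$, $0<\beta<1$. Then the relative excess risk of $\hat h^{E}$ is $O(1/\log m)$. No rule achieves $o(1/\log m)$ both in this model and in its twin at level $\|g_1\|_\infty$.*

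### 5.2. Linear rules in high dimension

For a unit vector $w$, let $P_w$ be the law of $(\langle w,X_1\rangle,H_1)$. Its null density is log-concave by Prékopa's theorem. Let $T_w$ be the corresponding function $T$.

Take $\lambda=(16p+24)\log(2m+1)$ in (1) and in Definition 2.2. Compute the one-dimensional criterion $\Psi_w$, with factor $32$, on each projected sample. Let $\hat h^{\rm lin}$ be the labeling given by a feasible pair $(w,t)$ that maximizes $\Psi_w(t)$.

**Theorem 5.3.** *If $M_w$ is admissible for $P_w$ for each $w$, then*

$$R_m(\hat h^{\rm lin})\le\inf_wR^B(P_w)+C\Big\{\sup_wT_w(\kappa M_w)+\frac{p\log m}m\Big\}.$$

For instance, let the two classes be Gaussian with a common covariance matrix, under (BP) and with $\tau=m^\beta$, $0<\beta<1$. The Bayes rule is linear, so the infimum equals $R^B$. Take for $M_w$ the maximum of the projected $g_1$. By (11) below, the supremum is $O(\pi_1(\log m)^{-1/2})$. The univariate relative rate $(\log m)^{-1/2}$ thus persists for all $p\le m^{1-\beta}(\log m)^{-3/2}$, although the rule uses neither the parameters nor Gaussianity.

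## 6. Discussion

In the notation of [11], $\pi_0t^B=\pi_1C_m/q_m^{\rm opt}$, where $C_m$ is the Bayes power and $q_m^{\rm opt}$ is the optimal recovery parameter. In the models of Section 4.2, the relative cost of an unknown null is therefore of order $1/q_m^{\rm opt}$. This is the order of the false discovery rate of the Bayes rule itself.

Our results have several limitations.

- The constants are large. Algorithm 2.3 shows what is achievable, but it would need recalibration before use at moderate $m$.
- The remainder $\log m/m$ excludes the case $\beta=1$, which [11] covers when the null is known.
- For $p\ge2$, we do not claim that $\Delta_m$ is the best possible remainder, and we do not provide efficient algorithms.

## 7. Proofs

### 7.1. Proof of Lemma 2.1

For $s>0$, let $v(s)=|\{g_0>be^{-s}\}|\in(0,\infty)$. By log-concavity and the Brunn–Minkowski inequality, $v^{1/p}$ is concave. Hence $v$ is locally Lipschitz, $\log v$ is concave, and $v'/v^{1-1/p}$ is nonincreasing. Set

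$$F(s)=\pi_0-T(be^{-s})=be^{-s}v(s)+b\int_0^se^{-u}v(u)\,du .$$

Then $F'(s)=be^{-s}v'(s)$ almost everywhere, and

$$T(be^{-s})=b\int_s^\infty e^{-u}v'(u)\,du.\tag{5}$$

Fix a point $s$ of differentiability and put $k=v'(s)/v(s)$. By concavity of $\log v$, we have $v(s+u)\le v(s)e^{ku}$ for all $u>-s$.

If $k\ge2p/(2p-1)$, then

$$F(s)\le be^{-s}v(s)\Big(1+\frac1{k-1}\Big)=\frac{F'(s)}{k-1}\le(2p-1)F'(s).$$

Otherwise $k(1-1/p)\le1-1/(2p-1)$. For almost all $u>0$ we have $v'(s+u)\le v'(s)e^{k(1-1/p)u}$, so (5) gives $\pi_0-F(s)\le(2p-1)F'(s)$.

Thus $\min(F,\pi_0-F)\le(2p-1)F'$ almost everywhere. If $t'<b$, integrate this over $[\log(b/t'),\log(b/t)]$, an interval of length at least $1$. If $t'\ge b$, then $\pi_0-T(t')=0$ and there is nothing to prove. ∎

### 7.2. Concentration

We use the Vapnik–Chervonenkis relative deviation inequalities [8, Theorem 5.1], in the following form. Suppose that a class $\mathcal A$ picks out at most $(2m+1)^V$ subsets from any $2m$ points, and that $\lambda\ge4(V+2)\log(2m+1)$. Then, with probability at least $1-1/m$, for all $A\in\mathcal A$,

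$$|N(A)-mP(A)|\le\sqrt{\lambda\,\{N(A)\vee mP(A)\}}.\tag{6}$$

In particular,

$$N(A)\le2mP(A)+\lambda,\qquad mP(A)\le2N(A)+\lambda.\tag{7}$$

Let $m_1=\sum_iH_i$, and let $N_0$ count only the null items. Let $\Omega_0$ be the event that $m_1\le m/3$ and that (6) holds for all sets $\{g_0(X)\in J\}$ and $\{g_0(X)\in J,\,H=0\}$, with $J$ an interval. Each of these two classes has $V=2$. Together with Chebyshev's inequality for $m_1$, this gives $\mathbb P(\Omega_0^c)\le29/m$.

### 7.3. Selection of the level

The next result is deterministic and is shared by the three upper bounds. Let $L(t)$ be the number of errors of the labeling $\mathbf 1\{\hat g_i\le t\}$. Call $t$ *feasible* if $Y(t)\le m/2$.

**Proposition 7.1.** *Assume that $\Omega_0$ holds and that $g_1\le g_0$ on $\{g_0>M\}$. Assume also that, for some $n\ge0$:*

(S1) *among the items with $H_i=0$ or $g_0(X_i)>M$, at most $n$ have $\hat g_i<g_0(X_i)/8$;*

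(S2) *for each $t\ge M$, at most $n$ items have $g_0(X_i)\le t$ and $\hat g_i>8t$.*

*Let $\Gamma=mT(\kappa M)+\lambda+n$ and $L^*=\#\{i:H_i=1,\ g_0(X_i)>M\}$. Then*

$$L(t)\le m_1-\Psi(t)+64p\,\Gamma\quad\text{for every feasible }t,\tag{8}$$

$$\max_{t\text{ feasible}}\Psi(t)\ge m_1-L^*-128p\,\Gamma.\tag{9}$$

*Proof.* Let $V(t)$ be the number of null items with $\hat g_i\le t$, and let $S(t)=Y(200t)-Y(t)$. Then $L(t)=m_1-Y(t)+2V(t)$. So (8) follows if we show that

$$V(t)\le16p\,S(t)+32p\,\Gamma\quad\text{for every feasible }t.\tag{10}$$

If $t<M$, then (S1) and (7) give $V(t)\le N_0(g_0\le8M)+n\le2\Gamma$.

Now let $t\ge M$ and $W=T(24t)-T(8t)$. By (S1) and (S2), all but $2n$ of the null items with $8t<g_0(X_i)\le24t$ satisfy $t<\hat g_i\le192t$. By (7),

$$mW\le2S(t)+4n+\lambda .$$

By Lemma 2.1, one of the following two cases occurs.

*Case 1: $T(8t)\le(2p-1)W$.* Then

$$V(t)\le N_0(g_0\le8t)+n\le2(2p-1)mW+\lambda+n .$$

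*Case 2: $\pi_0-T(24t)\le(2p-1)W$.* Since $g\le2g_0$ on $\{g_0>24t\}$, (S2) and (7) give

$$m-Y(200t)\le N(g_0>24t)+n\le4(2p-1)mW+\lambda+n .$$

By feasibility, $V(t)\le Y(t)\le m-Y(t)=S(t)+m-Y(200t)$.

In both cases,

$$V(t)\le S(t)+(8p-4)\{2S(t)+4n+\lambda\}+\lambda+n,$$

which implies (10).

To prove (9), consider $t^*=8M$. By (S1) and (7),

$$Y(t^*)\le m_1+N_0(g_0\le64M)+n\le m/3+2\Gamma .$$

If $t^*$ is not feasible, then $m<12\Gamma$, and (9) holds because its left side is nonnegative.

Suppose that $t^*$ is feasible. By (S2),

$$Y(t^*)\ge N(g_0\le M)-n\ge m_1-L^*-n .$$

By (S2) and then (S1), all but $2n$ of the items with $8M<\hat g_i\le1600M$ satisfy $M<g_0(X_i)\le\kappa M$. This last set has probability at most $2T(\kappa M)$. Therefore $S(t^*)\le4mT(\kappa M)+\lambda+2n$, and $\Psi(t^*)\ge m_1-L^*-128p\,\Gamma$. ∎

Together, (8) and (9) yield $L(\hat t)\le L^*+192p\,\Gamma$. Moreover,

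$$\mathbb EL^*=m\int_{\{g_0>M\}}g_1\le mR^B .$$

### 7.4. Proof of Theorem 3.1

We may assume that $\kappa M<b$ and $\lambda/m\le1/256$, since otherwise the bound exceeds $1$ for a suitable $C$. We work on the intersection of $\Omega_0$ with the event that (6) holds for all intervals. Its probability is at least $1-30/m$. It suffices to check (S1) and (S2) on this event with $n=16\lambda$.

*The median.* Each closed half-line issued from $X^\circ$ holds at least $m/2$ observations. By (6), its probability is at least $7/16$. Its probability under $d$ is therefore at least $(7/16-\pi_1)/(1-\pi_1)\ge1/4$.

Let $x_0$ be a mode of $d$, with $x_0\le X^\circ$ by symmetry, and let $\overline D$ be the upper-tail function of $d$. A log-concave density has a nondecreasing hazard rate, so

$$d(X^\circ)/\overline D(X^\circ)\ge d(x_0)/\overline D(x_0)\ge d(x_0).$$

Hence $g_0(X^\circ)\ge b/4>M$.

*Condition (S1).* On an interval $J$ between $X^\circ$ and $X_i$, we have $g\ge g_0(X^\circ)\wedge g_0(X_i)\ge g_0(X_i)/4$. By (7), $N(J)+\lambda\ge mP(J)/2$. So $\hat g_i\ge g_0(X_i)/8$ for every $i$.

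*Condition (S2).* Let $t\ge M$. The complement of $\{g_0>t\}\cup\{X^\circ\}$ has at most three connected components. Let $I$ be one of them, and let $u$ be its endpoint closest to $X^\circ$. Then $u$ is either $X^\circ$ or an endpoint of $\{g_0>t\}$, so it belongs to the closure of $\{g_0>M\}$.

Let $J$ be the set of points of $I$ within distance $\lambda/(mt)$ of $u$. On $J$ we have $g_0\le t$, and $g_1\le t$ by admissibility. Thus $mP(J)\le2\lambda$ and $N(J)\le5\lambda$.

If $X_i\in I\setminus J$, then $J$ has length $\lambda/(mt)$ and lies between $X^\circ$ and $X_i$, so $\hat g_i\le6t$. The number of exceptions in (S2) is thus at most $15\lambda+1\le16\lambda$. ∎

### 7.5. Proof of Theorem 3.2

Write $\Lambda=T(\kappa M)$. Let $\varphi(x)=m^{-1}\sum_i\mathbb P(\hat h_i=1\mid X_i=x)$ under $P$, and define $\varphi'$ likewise under $P'$. The remaining data are independent of $(X_i,H_i)$, so

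$$\mathcal E_m(\hat h;P)=\int\varphi\,(g_0-g_1)_++\int(1-\varphi)(g_1-g_0)_+ ,$$

and similarly for $P'$.

The unlabeled data have the same law in the two models. The null densities satisfy $d\ge(1-\Lambda/\pi_0)d'$. Hence $\varphi\ge c\varphi'$, where $c=(1-\Lambda/\pi_0)^\nu$.

On $A=\{2M<g_0\le\kappa M\}$, we have $g_0-g_1\ge g_0/2$ and $g_1'-g_0'\ge g_0$. Therefore

$$2\mathcal E_m(\hat h;P)+\mathcal E_m(\hat h;P')\ge\int_A(c\varphi'+1-\varphi')g_0\ge c\{\Lambda-T(2M)\}.$$

Since $\Lambda\le\pi_0/2$, Lemma 2.1 gives $T(2M)\le(2p-1)\{\Lambda-T(2M)\}$. Equivalently, $\Lambda-T(2M)\ge\Lambda/(2p)$, and the result follows. ∎

### 7.6. Proof of Proposition 3.3

The upper bound is Theorem 3.1. For the lower bound, let $\rho=2\kappa r$ and $\ell=\log(1/\varepsilon)$. Let $U$ be uniform on $[0,1]$ and let $Z$ be an independent standard exponential variable.

Put $G=\lfloor Z/\ell\rfloor$ and $Z'=Z-\ell G$. By the lack of memory property, $G$ and $Z'$ are independent, $\mathbb P(G\ge1)=\varepsilon$, and $Z'$ is an exponential variable conditioned on $[0,\ell)$. We have

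$$X:=U+Z/\rho=\xi+\ell G/\rho,\qquad\text{where }\xi=U+Z'/\rho .$$

Consider two models with this same law of $X$.

- In $P_A$, the null law is that of $X$ and $\pi_1=0$.
- In $P_B$, the null law is that of $\xi$ and the label is $\mathbf 1\{G\ge1\}$. The alternative is a mixture of translates of the null.

Both null densities are log-concave, as convolutions of log-concave densities. Every level is admissible for $P_A$, so $P_A\in\mathcal P(\varepsilon,r)$.

In $P_B$ we have $d_1\le1$, so $M=\varepsilon$ is admissible. Let $t=\kappa\varepsilon\le1/4$. On $[0,1]$, $d(y)=\mathbb P(Z'\le\rho y)\ge1-e^{-\rho y}$, so $g_0(y)\le t$ forces $y\le1/\rho$. For $y\ge1$ and $z\ge0$, we have $d(y+z)\le e^{-\rho z}d(y)$, because the density of $Z'/\rho$ has this property on $[0,\infty)$. Each of the two regions thus contributes at most $t/\rho$ to $T(t)$. Hence $T(\kappa\varepsilon)\le\varepsilon/r$ and $P_B\in\mathcal P(\varepsilon,r)$.

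On $\{x>1+\ell/\rho\}$, the label is almost surely "0" under $P_A$ and "1" under $P_B$. The sum of the two excess risks of any rule is therefore at least

$$\mathbb P(X>1+\ell/\rho)=\varepsilon(1-e^{-\rho})/\rho\ge\varepsilon/(2\rho).$$

The larger of the two is at least $\varepsilon/(8\kappa r)$. ∎

### 7.7. Proofs for Section 4

For a $\zeta$-Subbotin density, $\overline D(x)\sim d(x)/x^{\zeta-1}$ as $x\to\infty$. Hence

$$T(t)\asymp(t/b)\{\log(b/t)\}^{-(1-1/\zeta)}\qquad\text{as }t/b\to0.\tag{11}$$

Also, $T/\pi_0$ is a function of $t/b$ that increases continuously from $0$ to $1$ on $[0,1]$. It follows that $T(2t)\le C_\zeta T(t)$ for all $t>0$.

*Proof of Corollary 4.1.* Let $\theta=\max\{2\pi_0\overline D(s),2\lambda/m\}$, so that $\theta\le2t^B+2\lambda/m$. We may assume that $\theta$ is below a small constant depending on $\zeta$; in particular $s>0$.

Define $M_1$ by $T(M_1)=\theta$ and put $M=3M_1$. Then $T(\kappa M)\le C_\zeta\theta\le\pi_0/2$. By Lemma 2.1, $T(M)-T(M_1)\ge\theta\ge2\lambda/m$.

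The set $\{M_1<g_0\le M\}$ consists of two symmetric intervals, so each of them has length at least $\lambda/(mM)$. Since $M_1\ge g_0(s)$, the enlargement of $\{g_0>M\}$ in Definition 2.2 lies in $[-s,s]$, where $g_1\le g_0$. So $M$ is admissible, and Theorem 3.1 applies. ∎

*Proof of Corollary 4.2.* By Proposition 4.1 of [11], condition (BP) implies $R^B\asymp\pi_1$ and, in the scale model, $\sigma_m\asymp(\log m)^{1/\zeta}$. We have $M/b=1/\tau$ (location) or $M/b=1/(\tau\sigma_m)$ (scale). By (11),

$$T(\kappa M)\asymp T(2\kappa^2M)\asymp\pi_1(\log m)^{-\gamma},$$

which dominates $\log m/m$. The Bayes risk of the twin is $\int_{\{g_0>\kappa M\}}g_0\wedge g_1$. It differs from $R^B$ by at most $T(\kappa M)$, so it is also of order $\pi_1$. We conclude by Theorem 3.1, inequality (3) and Theorem 3.2. ∎

*Proof of Corollary 4.3.* For $p=1$, the function $v$ of Section 7.1 is concave and depends only on $d$. Its derivative decreases to $v_\infty=\lim_{s\to\infty}v(s)/s$, and $v_\infty=0$ exactly when $d$ is superexponential. By (5), $T(t)/t\to v_\infty$ as $t/b\to0$.

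Take $M=\pi_1\|d_1\|_\infty$. In case (i), $T(\kappa M)=o(\pi_1)$, and Theorem 3.1 applies. In case (ii), $T(\kappa M)\asymp\pi_1$ and $g_1'\le(\kappa+1)M$, and Theorem 3.2 applies. ∎

### 7.8. Proofs for Section 5

*Proof of Theorem 5.1.* Ellipsoids are sublevel sets of quadratic polynomials, so we can take $V=(p+1)(p+2)/2$ for this class. We work on the intersection of $\Omega_0$ with the event that (7) holds for all ellipsoids. Its probability is at least $1-30/m$. On this event, $N(E)\ge2\lambda$ implies

$$\tfrac25\,mP(E)\le N(E)\le4mP(E).$$

*Condition (S2).* The convex set $\{g_0>g_0(X_i)\}$ does not contain $X_i$. So there is a closed half-space containing $X_i$ on which $g_0\le g_0(X_i)$ almost everywhere. This gives $\hat g_i\le4\{g_0(X_i)+M\}$, and (S2) holds without exceptions.

*Condition (S1).* Let $X_i\notin\mathcal S$, and let $K\ni X_i$ be a closed half-space. The function $f=g_0\mathbf 1_K$ is log-concave, with maximum $a\ge g_0(X_i)$. Put $v_f(s)=|\{f>ae^{-s}\}|$. Concavity of $v_f^{1/p}$ gives $v_f(s)\le(1\vee s^p)v_f(1)$, and so

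$$\int f=a\int_0^\infty e^{-s}v_f(s)\,ds\le2\,p!\,a\,v_f(1).$$

By John's theorem, the convex body $\{f\ge a/e\}$ contains an ellipsoid $E$ with $|E|\ge p^{-p}v_f(1)$. Since $X_i\notin\mathcal S$,

$$mP(E)\ge\frac{ma|E|}e\ge\frac{m\int f}{2e\,p!\,p^p}\ge5\lambda .$$

By (7), $N(E)\ge2\lambda$. Then $N(E)/(m|E|)\ge2a/(5e)\ge g_0(X_i)/8$. As $K$ was arbitrary, $\hat g_i\ge g_0(X_i)/8$.

Thus (S1) holds with $n$ equal to the number of items in $\mathcal S$ having $H_i=0$ or $g_0(X_i)>M$. We have $\mathbb En\le2m\Delta_m$, and Proposition 7.1 gives the result. ∎

*Proof of Corollary 5.2.* Under the null, $\|X\|^\zeta/\zeta$ has a Gamma distribution with shape $p/\zeta$. So $T(be^{-s})\asymp e^{-s}s^{p/\zeta-1}$ as $s\to\infty$. With $M=\|g_1\|_\infty=b/(\tau\sigma_m^p)$, this gives $T(\kappa M)\asymp\pi_1/\log m$.

For large $m$, the set $\{g_0>M\}$ contains $\{\|x\|^\zeta/\zeta<\log\tau\}$, whose probability under $d_1$ is bounded away from zero. Hence $R^B\asymp\pi_1$, and the same holds for the twin.

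It remains to bound $\Delta_m$. On the ball with center $x$ and radius $(1+\|x\|)^{1-\zeta}$, we have $d\ge d(x)/e$. Any closed half-space containing $x$ contains at least half of this ball. Writing $s=\|x\|^\zeta/\zeta$, the null mass of such a half-space is thus at least $ce^{-s}(1+s)^{-p}$, with $c>0$ depending on $p$ and $\zeta$.

It follows that $s\ge\log m-O(\log\log m)$ on $\mathcal S$, so $\Delta_m\le(\log m)^{O(1)}/m$. We conclude by Theorems 5.1 and 3.2. ∎

*Proof of Theorem 5.3.* Consider the sets $\{\langle w,X\rangle\in J_1\cup J_2\}$, where $w$ is a unit vector and $J_1,J_2$ are intervals. Each is built from four half-spaces, so we can take $V=4(p+1)$. The same value works for their intersections with $\{H=0\}$.

These two classes contain every set used in Sections 7.2–7.4, for every direction $w$. We discard the trivial cases as in Section 7.4. Then, with probability at least $1-29/m$, the one-dimensional versions of (8) and (9) hold for all $w$ simultaneously, with

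$$\Gamma=m\sup_wT_w(\kappa M_w)+17\lambda .$$

Apply (8) to the selected direction and (9) to any fixed direction $w$. The number of errors of $\hat h^{\rm lin}$ is then at most $L_w^*+192\Gamma$, where $\mathbb EL_w^*\le mR^B(P_w)$. Taking expectations and then the infimum over $w$ completes the proof. ∎
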